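# Distributed Voltage Control in Near-Optimal Communication Time: High Accuracy for Linearized Volt/VAR Control and Fixed Accuracy for Moderately Loaded AC Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed voltage controllers are known to converge when their messages are delayed. We ask how fast they can be. Consider a radial feeder with $N$ buses, depth $d$ and constant loads. Neighbors exchange messages of $O(\log(N/\varepsilon))$ bits with delays of at most $\tau_{\max}$, and local computation is not charged. Our main result is for the linearized model with convex costs and device sets, when the buses control reactive power, or active power, or both on lines with a common R/X ratio. We give an algorithm that reaches accuracy $\varepsilon$ in $O((\tau_{\max}+1)\,d\log^3N\log^3(N/\varepsilon))$ steps. The bound contains no condition number, and the buses need not know $\tau_{\max}$. On every topology, every algorithm needs $(\tau_{\max}+1)(d-1)$ steps in the worst case. We also treat the nonlinear AC model with arbitrary R/X ratios and nonconvex devices. Under an explicit loading bound, we come within $\varepsilon$ of both the globally optimal cost and the voltage limits in $O((\tau_{\max}+1)\,d\,\varepsilon^{-4}\log^5N)$ steps.

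## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal N,\ \sigma_j$ | The buses $\{1,\dots,N\}$; the parent of bus $j$. Bus $0$ is the substation. |
| $\mathcal P_j,\ \mathcal T_j$ | The buses of $\mathcal N$ on the path from $0$ to $j$; the subtree of $j$. Both contain $j$. |
| $d,\ \bar\tau,\ L$ | $\max_j\lvert\mathcal P_j\rvert$; $\ \tau_{\max}+1$; $\ \log_2(2N/\varepsilon)$. |
| $\mathcal H_i,\ \mathcal D_i,\ h$ | The children of $i$, the subtree of $i$, and the depth of the hub tree. |
| $s_i,\ \mathcal S_i,\ C_i$ | The injection, device set and cost of bus $i$. |
| $z_i=(e_i,w_i),\ y_i$ | The interface variable of bus $i$ and its price. |
| $F_i,\ G_i$ | The local primal and dual functions. |
| $J_i,\ \tilde J_i$ | A value function and the function defined by its sketch. |

All Lipschitz constants of cost and value functions refer to the $\ell_1$ norm.

## I. Introduction

### A. Motivation

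A voltage controller is useful only if it settles before the loads change. Standard local rules can fail to find a feasible voltage profile [2], so the buses exchange messages, often over slow links. Magnússon, Qu and Li [1] showed that a few numbers per step between neighbors suffice for convergence to the optimum of the linearized problem, even with delays. Their theorem is asymptotic, and its step size shrinks as the delay, the diameter and the number of buses grow.

Some waiting is unavoidable, since news of a violation may have to cross the feeder. The question is whether the number of buses and the conditioning of the problem impose a further polynomial cost. We show that for linearized Volt/VAR control they do not.

### B. Related Work

Most distributed voltage controllers use dual ascent, primal-dual iterations or ADMM [1]–[5]. Where rates are known for such methods, they depend polynomially on $1/\varepsilon$ or on the conditioning of the problem.

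Two approaches avoid this dependence. The first sends all data to the substation, which can take $\Theta(\bar\tau N)$ steps with short messages. The second runs an interior-point method and computes each Newton step by message passing, as in Khoshfetrat Pakazad, Hansson and Andersen [6]. The standard iteration bound [7] then gives $\bar\tau d\sqrt N$ steps up to logarithmic factors. The nearly linear time sequential solver of Dong, Lee and Ye [8] also takes about $\sqrt N$ steps along the central path.

Dvijotham et al. [9] solve AC optimal power flow on trees by discretized dynamic programming; see also [10]. Their tables have size polynomial in the inverse of a tolerance imposed on each power flow equation. These errors add up over the feeder, so applying their guarantee to the actual voltages requires a tolerance that shrinks polynomially with $N$.

Our messages are related to the $K$-approximation sets of Halman et al. [11], which compress univariate functions to logarithmic size. Halman and Nannicini [12] proved that bivariate convex functions have no such pointwise multiplicative approximation. This is an obstacle here, because the state of a line consists of a voltage and a flow.

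We also use three known ideas: heavy-path decomposition [13], iterative refinement of a constant-factor solver (as in [14]), and the locality argument for distributed lower bounds [15].

### C. Main Contributions

All results concern radial feeders with constant loads and count communication steps only.

1. **High accuracy.** For the linearized model with convex data and one effective resource (Assumption 1), we reach accuracy $\varepsilon$ in $\bar\tau d\cdot\mathrm{polylog}(N/\varepsilon)$ steps (Theorem 1). To our knowledge this is the first such bound. Up to logarithmic factors, it improves the better of the two bounds above from $N$ to $\sqrt N$ when $d=\sqrt N$. On balanced trees it improves $\sqrt N$ to a polylogarithm.
2. **Near-optimality on every topology.** No algorithm can guarantee fewer than $\bar\tau(d-1)$ steps, even with unlimited messages and exact voltage measurements (Theorem 2).
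3. **The AC model at fixed accuracy.** Under a loading bound (Assumption 2), the same dependence on $d$ and $N$ holds for the global optimum of joint active and reactive control (Theorem 3). The lines and devices are arbitrary, and the time is polynomial in $1/\varepsilon$.

The main new tool is a short summary of a bivariate convex function. It avoids the obstacle in [12] by moving the argument slightly toward the current iterate. All buses can make this move together, so it costs only a small fraction of the duality gap.

## II. System Model and Problem Formulation

### A. System Model

The feeder is a tree rooted at bus $0$, with $N\ge2$. The line $(\sigma_j,j)$ has impedance $r_j+\mathbf ix_j$, and bus $j$ injects $s_j=p_j+\mathbf iq_j$. In the **AC model**, the voltage phasors satisfy $V_0=1$ and

$$V_j-V_{\sigma_j}=(r_j+\mathbf ix_j)\sum_{k\in\mathcal T_j}\overline{s_k/V_k},\qquad v_j=|V_j|^2. \tag{1}$$

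In the **linearized model** [16], which is the one analyzed in [1], $v_0=1$ and

$$v_j-v_{\sigma_j}=2\sum_{k\in\mathcal T_j}(r_jp_k+x_jq_k). \tag{2}$$

Unknown constant loads may be added to (2), since we only use changes from a measured operating point.

### B. Optimal Voltage Control

Each bus has a compact device set $\mathcal S_i\subset\mathbb C$ and a continuous cost $C_i:\mathcal S_i\to[0,1]$. The problem is

$$C^\star=\min\Big\{\sum_{i\in\mathcal N}C_i(s_i):\ s_i\in\mathcal S_i,\ \ \underline v_i\le v_i(s)\le\bar v_i\ \text{ for all } i\Big\}, \tag{3}$$

and we assume that it is feasible. For $\varepsilon\in(0,1]$, an **$\varepsilon$-solution** is a point of $\prod_i\mathcal S_i$ that has cost at most $C^\star+\varepsilon$ and violates no voltage limit by more than $\varepsilon$.

### C. Distributed Control and Settling Time

Bus $i$ knows $\varepsilon$, its own data in (3), its parent and children, and the impedance of the line to its parent. It starts at some $s_i^0\in\mathcal S_i$, and its initial voltage is $v_i^0$.

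At each step $t=0,1,\dots$, a bus reads its messages, computes, chooses an injection in $\mathcal S_i$, measures its voltage, and sends one **word** of $O(L)$ bits to each neighbor. Bus $0$ also computes and communicates. As in [1], the message that $j$ reads from $i$ at step $t$ is the one sent at step $t-1-\tau_{ij}(t)$, where $0\le\tau_{ij}(t)\le\tau_{\max}$.

The **settling time** is the first step from which the injections remain an $\varepsilon$-solution. As is usual in distributed computing [15], local problems are solved exactly and their solution time is not counted.

**Assumption 1.** The model is (2), all $\mathcal S_i$ and $C_i$ are convex, and one of the following holds:

- (a) Active powers are fixed. Set $u_i=q_i-q_i^0$ and $\xi_j=2x_j$.
- (b) Reactive powers are fixed. Set $u_i=p_i-p_i^0$ and $\xi_j=2r_j$.
- (c) All lines satisfy $r_j=\varrho x_j$. Set $u_i=\varrho(p_i-p_i^0)+q_i-q_i^0$ and $\xi_j=2x_j$.

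The units are such that $|u_i|\le1$ on $\mathcal S_i$, $\xi_j\in[0,1]$, and $I_i:=[\underline v_i-v_i^0,\bar v_i-v_i^0]\subset[-1,1]$. Each $\xi_j$ fits in a word.

If these data and the costs are bounded by $B\ge1$ instead of $1$, rescaling replaces $\varepsilon$ by $\varepsilon/B^2$. In all three cases the voltage changes $e_j=v_j-v_j^0$ satisfy

$$e_0=0,\qquad e_j-e_{\sigma_j}=\xi_j\sum_{k\in\mathcal T_j}u_k. \tag{4}$$

We write $e(u)$ for the solution of (4).

## III. Algorithm and Main Results

### A. Algorithm

**The hub tree.** Each non-leaf bus in $\mathcal N$ marks one child with a largest subtree as *heavy*. A *section* is a maximal path $j_1,\dots,j_m$ in $\mathcal N$ in which $j_{a+1}$ is the heavy child of $j_a$. Its *hub* is $\sigma_{j_1}$.

Let $\mathcal H_i$ consist of all buses on the sections with hub $i$. The *hub tree* has root $0$, and the children of $i$ in it are $\mathcal H_i$. Let $\mathcal D_i$ consist of $i$ and its descendants in the hub tree. Passing from a bus of $\mathcal N$ to a non-heavy child at least halves the subtree. Hence the hub tree has depth $h\le1+\log_2N$.

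On a section, $\mathcal T_{j_a}$ is the disjoint union of $\mathcal D_{j_a},\dots,\mathcal D_{j_m}$. With $w_i=\sum_{k\in\mathcal D_i}u_k$, equation (4) therefore becomes

$$w_i=u_i+\sum_{j\in\mathcal H_i}w_j\quad(i\in\mathcal N),\qquad e_j=e_i+\ell_j(w)\quad(j\in\mathcal H_i), \tag{5}$$

where $\ell_{j_a}(w)=\sum_{c\le a}\xi_{j_c}\sum_{b\ge c}w_{j_b}$.

**Parameters.** Set $K=2N^2/\varepsilon$ and $\delta=1/(40h)$. Let $A$ be the least power of two with $A\ge2KN^2$. Let $\rho$ be the largest power of two with $\rho\le\varepsilon/(800NhA)$. Put $Z=[-A,A]^2$.

*Rounding* a point of $Z$ means replacing it by a nearest point of $\rho\mathbb Z^2$. The result lies in $Z$, at $\ell_1$ distance at most $\rho$.

**Local functions.** Each $i\in\mathcal N$ has a variable $z_i=(e_i,w_i)\in Z$ and a price $y_i\in Z$. Define

$$\begin{aligned}F_i(z)={}&\min_{s_i\in\mathcal S_i}\Big\{C_i(s_i)+K\Big|w_i-u_i(s_i)-\sum_{j\in\mathcal H_i}w_j\Big|\Big\}\\&+K\operatorname{dist}(e_i,I_i)+K\sum_{j\in\mathcal H_i}|e_j-e_i-\ell_j(w)|.\end{aligned} \tag{6}$$

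The function $F_0$ consists of the last sum only, with $e_0=0$. Also define

$$\langle y,z\rangle_i=\langle y_i,z_i\rangle-\sum_{j\in\mathcal H_i}\langle y_j,z_j\rangle,\qquad G_i(y)=\max_{z\in Z^N}\{\langle y,z\rangle_i-F_i(z)\}, \tag{7}$$

omitting $\langle y_i,z_i\rangle$ when $i=0$. Both $F_i$ and $G_i$ involve only the variables of $i$ and $\mathcal H_i$. Put $F=\sum_{i=0}^NF_i$ and $G=\sum_{i=0}^NG_i$.

**Definition 1 (Sketch).** Let $J:Z\to\mathbb R$ be convex and $A$-Lipschitz, and let $\bar z,\bar y\in Z$. Put

$$J^\circ(z)=J(z)-\langle\bar y,z\rangle-\min_{\omega\in Z}\{J(\omega)-\langle\bar y,\omega\rangle\}.$$

Let $f$ be one of the four vectors $\pm(1,0),\pm(0,1)$, and let $f^\perp$ be its rotation by a right angle. Write $\alpha=\langle f,z-\bar z\rangle$ and $\beta=\langle f^\perp,z-\bar z\rangle$. A *cell* is a set

$$\{z\in Z:\ \rho_m\le\alpha\le\rho_{m+1},\ \ |\beta|\le\alpha,\ \ J^\circ(z)\le\eta_n\}, \tag{8}$$

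where $\rho_m=\rho(1-\delta)^{-m}$, $\eta_n=A\rho(1+\delta)^n$, and the integers $m,n\ge0$ satisfy $\rho_m\le2A$ and $\eta_n\le16A^2$.

From each nonempty cell, choose one point of least slope $\beta/\alpha$ and one of greatest slope. Add $\bar z$, and round all these points. The *sketch of $J$ at $(\bar z,\bar y)$* lists each resulting point $\omega$ together with $\hat J(\omega)$, the value $J(\omega)$ rounded up to a multiple of $\rho$. It defines

$$\tilde J(z)=\min_{\lambda\ge0,\ \sum\lambda_\omega=1}\Big\{\sum_\omega\lambda_\omega\hat J(\omega)+A\Big\|z-\sum_\omega\lambda_\omega\omega\Big\|_1\Big\}. \tag{9}$$

---

**SWEEP$(F;\bar z,\bar y)$**

**UP.** Once bus $i$ has the sketches of all $j\in\mathcal H_i$, it forms

$$J_i(z_i)=\min_{z_j\in Z,\ j\in\mathcal H_i}\Big\{F_i(z)+\sum_{j\in\mathcal H_i}\tilde J_j(z_j)\Big\}. \tag{10}$$

If $i\ne0$, it sends the sketch of $J_i$ at $(\bar z_i,\bar y_i)$ to its hub. For $i=0$, (10) is a number $J_0$.

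**DOWN.** Bus $0$ starts, and every other bus $i$ waits for $z_i^+$. The bus takes a minimizer in (10), with $z_i=z_i^+$ if $i\neq0$. It rounds each $z_j$ and sends the result $z_j^+$ to $j\in\mathcal H_i$.

---

**HUB-OPT**

**STEP 1. Initialization.** The buses measure $v^0$, build the hub tree, learn $N$ and $h$, and send each $\xi_j$ to the hub of $j$. They set $z=y=0$.

**STEP 2. Primal sweep.** Compute $z^+=\mathrm{SWEEP}(F;z,y)$.

**STEP 3. Dual sweep.** Compute $y^+=\mathrm{SWEEP}(G;y,z)$.

**STEP 4. Update.** Set $(z,y)=(z^+,y^+)$. Perform Steps 2–4 a total of $\lceil\log_2(8A^2N/\varepsilon)\rceil$ times.

**STEP 5. Local control.** Each bus changes its injection from $s_i^0$ to a minimizer $s_i$ in (6).

---

Words between a bus and its hub are relayed along the section. Each word is numbered and repeated until it is acknowledged, so no bound on the delays is used.

### B. Main Results

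**Theorem 1.** *Under Assumption 1, HUB-OPT keeps every injection in its device set and has settling time*

$$O(\bar\tau\,d\,h^3L^3)=O\big((\tau_{\max}+1)\,d\,\log^3N\,\log^3(N/\varepsilon)\big).$$

*Proof.* See Appendix A. ∎

The theorem needs no smoothness, strong convexity or strict feasibility. Strict feasibility, which is assumed in [1], removes the voltage violation.

**Corollary 1.** *Suppose in addition that some point of $\prod_i\mathcal S_i$ meets all voltage limits with a known margin $m_0\in(0,1]$. Then the limits can be met exactly, at cost at most $C^\star+\varepsilon$, within the bound of Theorem 1 with $L=\log_2(2N/(\varepsilon m_0))$.*

*Proof.* Tighten the limits by $\varepsilon'=\varepsilon m_0/(N+1)$. Mix an optimizer with the strictly feasible point, giving the latter weight $\varepsilon'/m_0$. This shows that the tightened problem has value at most $C^\star+N\varepsilon'/m_0$. An $\varepsilon'$-solution of it has the required properties. ∎

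**Remark 1.** The algorithm of [1] can need $\Omega(1/\varepsilon)$ steps on a single bus. Take $v=1+q$, $q\in[0,1]$, cost $q^2/2+q$ and $\underline v=1+2\varepsilon$. That algorithm keeps $q=0$ until its multiplier exceeds $1$. The multiplier grows by $2\varepsilon$ times the step size per step, and [1, Theorem 1] requires a step size below $1$.

Theorem 1 is optimal up to its logarithmic factors.

**Theorem 2.** *Fix any tree of depth $d$ and any $\varepsilon<1/5$. There are two feasible instances satisfying Assumption 1(a) such that, when all delays equal $\tau_{\max}$, every deterministic algorithm has settling time at least $\bar\tau(d-1)$ on one of them. This holds even with messages of unlimited size. The same statement holds for the AC model under Assumption 2 below.*

*Proof.* See Appendix F. ∎

### C. Extension to AC Power Flow and Nonconvex Devices

We now allow joint control with arbitrary R/X ratios, and we drop convexity. Here $\mathcal S_i$ is the set of net injections, so each bus must know its own load.

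**Assumption 2.** The model is (1). Put $\xi_j=r_j+\mathbf ix_j$, and let bus $i$ know a rating $\bar s_i\ge\max_{s\in\mathcal S_i}|s|$. The $\xi_j$ and $\bar s_i$ are fixed-point numbers that fit in a word, and

$$\kappa:=\max_j\sum_{k\in\mathcal P_j}|\xi_k|\sum_{n\in\mathcal T_k}\bar s_n\le\frac29. \tag{11}$$

Under (11), equation (1) has exactly one solution with $\|V-\mathbf 1\|_\infty\le1/3$ for each $s\in\prod_i\mathcal S_i$ (Appendix G). This high-voltage solution defines $v(s)$ in (3).

**Theorem 3.** *Under Assumption 2, there is a deterministic algorithm that keeps every injection in its device set and reaches an $\varepsilon$-solution of the nonconvex problem (3) with settling time $O(\bar\tau\,d\,h^5\varepsilon^{-4})$.*

*Proof.* See Appendix G. ∎

This algorithm is a discretized dynamic program, like that of [9]. Its tables are small because the contribution of each bus is rounded at most $h$ times, on grids scaled to the ratings.

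## IV. Algorithm Intuition

Exact dynamic programming would solve (3) in one sweep, but its value functions are too large to send. A sketch commits an error proportional to the size of the function after the current price has been subtracted. These sizes add up to the duality gap

$$\Delta(z,y)=F(z)+G(y).$$

The errors therefore shrink with the gap, and sketches of fixed length give geometric convergence. Three lemmas make this precise. They are proved in Appendices B–D.

**Lemma 1.** *All $F_i$ and $G_i$ are convex and $A$-Lipschitz. For $z,y\in Z^N$,*

$$\Delta(z,y)=\sum_{i=0}^N\big[F_i(z)+G_i(y)-\langle y,z\rangle_i\big], \tag{12}$$

*and every bracket is nonnegative. Moreover, $\min F+\min G=0$, where both minima are over $Z^N$.*

**Lemma 2.** *A sketch has $O(\delta^{-2}\log^2(A/\rho))$ points. The function $\tilde J$ is convex and $A$-Lipschitz, and $\tilde J\ge J$ on $Z$. Let $c$ be a constant such that $U=J-\langle\bar y,\cdot\rangle+c$ is nonnegative on $Z$, and put $\tilde U=\tilde J-\langle\bar y,\cdot\rangle+c$. Then for all $z\in Z$,*

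$$\tilde U\big((1-\delta)z+\delta\bar z\big)\le(1+\delta)U(z)+2\delta U(\bar z)+11A\rho. \tag{13}$$

**Lemma 3.** *For any $\bar z,\bar y\in Z^N$, the output $z^+$ of $\mathrm{SWEEP}(F;\bar z,\bar y)$ satisfies*

$$F(z^+)-\min F\le\tfrac14\Delta(\bar z,\bar y)+100NhA\rho.$$

*The same bound holds for $G(y^+)-\min G$, where $y^+=\mathrm{SWEEP}(G;\bar y,\bar z)$.*

The hub tree keeps the number of successive sketches logarithmic, so that $\delta$ can be of order $1/\log N$. Each section has at most $d$ buses, so relaying all their sketches takes only polylogarithmically longer than crossing the feeder.

## V. Conclusion

For linearized convex voltage control with one effective resource, the best worst-case settling time on a radial feeder is $(\tau_{\max}+1)d$, up to logarithmic factors in $N$ and $1/\varepsilon$. At fixed accuracy, the same holds for the global optimum of the AC problem under the loading bound (11).

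These are communication bounds. The constants and logarithmic powers are large, hubs solve substantial local problems, and the algorithms must be rerun when the loads change. We make no claim about their speed on feeders of present size.

We have not obtained logarithmic dependence on $1/\varepsilon$ for joint control with unequal R/X ratios. The interface is then three-dimensional, and the slopes in a cell no longer form an interval.

## Appendix A: Proof of Theorem 1

We use two more lemmas, proved in Appendix E.

**Lemma 4.** *Let $u,w,e$ be real or complex vectors, with $e_0=0$. Denote their residuals in (5) by*

$$\mu_i=w_i-u_i-\sum_{j\in\mathcal H_i}w_j,\qquad\nu_j=e_j-e_i-\ell_j(w)\quad(j\in\mathcal H_i).$$

*Then*

$$|e_j-e_j(u)|\le\sum_{k\in\mathcal P_j}|\xi_k|\sum_{n\in\mathcal T_k}|\mu_n|+\sum_{k\in\mathcal N:\ j\in\mathcal D_k}|\nu_k|.$$

**Lemma 5.** *An upward or downward pass through the hub tree, with $M\ge1$ words between each bus and its hub, takes $O(\bar\tau dhM)$ steps.*

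**Convergence.** By Lemmas 1 and 3 and the choice of $\rho$,

$$\Delta(z^+,y^+)=[F(z^+)-\min F]+[G(y^+)-\min G]\le\tfrac12\Delta(z,y)+\tfrac14\varepsilon.$$

Each variable $z_j$ occurs in two local functions and satisfies $\|z_j\|_1\le2A$. Hence

$$\Delta(0,0)=\sum_i[F_i(0)-\min F_i]\le4A^2N.$$

After $n$ iterations the gap is at most $2^{-n}4A^2N+\varepsilon/2$. The final gap is therefore at most $\varepsilon$. Since $G(y)\ge-\min F$, the final $z$ satisfies $F(z)\le\min F+\varepsilon$.

**Accuracy.** An optimizer of (3) gives a solution of (5) with $|w_i|\le N$ and $e_i\in I_i$. This solution lies in $Z^N$ and has no penalty, so $\min F\le C^\star$.

Let $s$ be the injection chosen in Step 5, and let $u=u(s)$. With the residuals of Lemma 4, put

$$E=\sum_{i\in\mathcal N}\big(|\mu_i|+|\nu_i|+\operatorname{dist}(e_i,I_i)\big).$$

Then

$$\sum_iC_i(s_i)+KE=F(z)\le C^\star+\varepsilon\le N+1.$$

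This proves the cost bound and gives $E\le(N+1)/K$. By Lemma 4 and $\xi_k\le1$,

$$\operatorname{dist}(e_j(u),I_j)\le NE\le\varepsilon\qquad\text{for every }j.$$

Thus $s$ is an $\varepsilon$-solution. Bus $i$ only ever applies $s_i^0$ and $s_i$, and both lie in $\mathcal S_i$.

**Time.** A constant number of one-word passes up and down the physical tree find the subtree sizes, the heavy children, $N$ and $h$. Lemma 5 covers the rest of Step 1.

On $Z^N$ we have $|F_i|,|G_i|=O(A^2N)$. Using only the point $\bar z$ in (9) shows that $\tilde J-J=O(A^2)$. Induction in (10) now gives $|J_i|=O(A^2N^2)$. Since $\log(A/\rho)=O(L)$, every transmitted number fits in a word. So do the sequence numbers, because only polynomially many words are sent.

By Lemma 2, a sketch has $M=O(h^2L^2)$ words. There are $O(L)$ sweeps, so Lemma 5 gives $O(\bar\tau dh^3L^3)$ steps in total. ∎

## Appendix B: Proof of Lemma 1

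The first term of (6) is a partial minimum of a jointly convex function over a convex set. The other terms are convex, so $F_i$ is convex. Each coefficient of $\ell_j$ is at most $N$. Changing one coordinate therefore changes $F_i$ at a rate of at most $K(1+N^2)\le A$. The function $G_i$ is a maximum of affine functions with coefficients in $[-A,A]$, so it is also convex and $A$-Lipschitz.

Each $j\in\mathcal N$ has exactly one hub, so $\sum_i\langle y,z\rangle_i=0$. This gives (12). The brackets are nonnegative by (7).

For the last claim, let the hub of $j$ hold a separate copy $z_j'$ of $z_j$. Then

$$-G(y)=\min_{z,z'\in Z^N}\Big\{\sum_iF_i\big(z_i,(z_j')_{j\in\mathcal H_i}\big)+\sum_j\langle y_j,z_j'-z_j\rangle\Big\}.$$

The expression in braces is continuous, convex in $(z,z')$ and affine in $y$, and the domains are compact and convex. The minimax theorem gives

$$-\min G=\min_{z,z'\in Z^N}\Big\{\sum_iF_i\big(z_i,(z_j')_{j\in\mathcal H_i}\big)+A\sum_j\|z_j'-z_j\|_1\Big\}.$$

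By the Lipschitz bound, replacing $z'$ by $z$ does not increase this expression. Its minimum is therefore $\min F$. ∎

## Appendix C: Proof of Lemma 2

There are four directions $f$, and each of $m,n$ takes $O(\delta^{-1}\log(A/\rho))$ values. This bounds the number of points.

Convexity and the Lipschitz bound follow from (9). For any weights $\lambda$, the point $\omega_\lambda=\sum\lambda_\omega\omega$ satisfies

$$\sum_\omega\lambda_\omega\hat J(\omega)\ge J(\omega_\lambda)\ge J(z)-A\|z-\omega_\lambda\|_1.$$

Hence $\tilde J\ge J$.

For (13), note that $U=J^\circ+c'$ for some $c'\ge0$. Adding $c'$ raises the left side by $c'$ and the right side by $(1+3\delta)c'$. We may thus assume $U=J^\circ$. This function is $2A$-Lipschitz and takes values in $[0,8A^2]$.

Rounding the points and values raises (9) by at most $A\rho+\rho+A\rho\le3A\rho$. It suffices to prove (13) for the unrounded sketch, with $8A\rho$ in place of $11A\rho$. Put $z'=(1-\delta)z+\delta\bar z$.

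*Case 1: $\|z-\bar z\|_\infty<\rho$.* Both $z$ and $z'$ are within $\ell_1$ distance $2\rho$ of $\bar z$. Using only the point $\bar z$ in (9), we get

$$\tilde U(z')\le U(\bar z)+4A\rho\le U(z)+8A\rho.$$

*Case 2: $\|z-\bar z\|_\infty\ge\rho$.* Choose $f$ with $\alpha=\|z-\bar z\|_\infty$, choose $m$ with $\rho_m\le\alpha\le\rho_{m+1}$, and choose the least $n$ with $\eta_n\ge U(z)$. Then $z$ lies in the cell (8), and

$$\eta_n\le(1+\delta)U(z)+A\rho.$$

The cell is convex, and the slope of $z$ lies between the slopes of its two chosen points. By continuity, some point $\omega$ on the segment joining these points has the same slope as $z$. Hence $z-\bar z$ is a multiple of $\omega-\bar z$. Both points have $\alpha\in[\rho_m,\rho_{m+1}]$, so the factor lies in $[1-\delta,(1-\delta)^{-1}]$. It follows that

$$z'=\theta\omega+(1-\theta)\bar z\qquad\text{for some }\theta\in[(1-\delta)^2,1].$$

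Thus $z'$ is a convex combination of three points of the sketch. With these weights in (9),

$$\tilde U(z')\le\theta\eta_n+(1-\theta)U(\bar z)\le(1+\delta)U(z)+A\rho+2\delta U(\bar z).\qquad∎$$

## Appendix D: Proof of Lemma 3

Write $\Delta=\Delta(\bar z,\bar y)$ and $\varepsilon_0=11A\rho$. By induction up the hub tree, each $J_i$ with $i\in\mathcal N$ is convex. It is $A$-Lipschitz because $z_i$ enters (10) only through $F_i$. Lemma 2 therefore applies to it.

**Subtracting the prices.** Define

$$\Phi_i(z)=F_i(z)+G_i(\bar y)-\langle\bar y,z\rangle_i,\qquad U_i(z_i)=J_i(z_i)-\langle\bar y_i,z_i\rangle+\sum_{k\in\mathcal D_i}G_k(\bar y).$$

Define $\tilde U_i$ in the same way from $\tilde J_i$, and put $U_0=J_0+G(\bar y)$. Then (10) becomes

$$U_i(z_i)=\min_{z_j\in Z,\ j\in\mathcal H_i}\Big\{\Phi_i(z)+\sum_{j\in\mathcal H_i}\tilde U_j(z_j)\Big\}. \tag{14}$$

Since $\Phi_i\ge0$ and $\tilde U_j\ge U_j$, every $U_i$ is nonnegative.

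Let $z^\star$ minimize $F$, and put $z^\theta=\bar z+\theta(z^\star-\bar z)$. Set

$$a_i=\sum_{k\in\mathcal D_i}\Phi_k(z^\star),\qquad b_i=\sum_{k\in\mathcal D_i}\Phi_k(\bar z),\qquad c_i=a_i+b_i+\frac{|\mathcal D_i|\varepsilon_0}{\delta},$$

and $\chi_n=(1+4\delta)^n-1$. Let $n_i$ be the number of buses on a longest downward path from $i$ in the hub tree. Then $1\le n_i\le h$ for $i\in\mathcal N$.

**Claim.** *If $i\in\mathcal N$, $n_i\le n$ and $0\le\theta\le(1-\delta)^n$, then*

$$\tilde U_i(z_i^\theta)\le\theta a_i+(1-\theta)b_i+\chi_nc_i.$$

We use induction on $n$. The case $n=0$ is vacuous. Suppose that every $j\in\mathcal H_i$ has $n_j\le n-1$, and let $0\le\theta\le(1-\delta)^{n-1}$. Insert $z^\theta$ in (14). Convexity of $\Phi_i$, the induction hypothesis and $\sum_{j\in\mathcal H_i}c_j\le c_i$ give

$$U_i(z_i^\theta)\le\theta a_i+(1-\theta)b_i+\chi_{n-1}c_i. \tag{15}$$

In particular, both $U_i(z_i^\theta)$ and $U_i(\bar z_i)$ are at most $a_i+b_i+\chi_{n-1}c_i$.

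Put $\theta'=(1-\delta)\theta$, so that $z_i^{\theta'}=(1-\delta)z_i^\theta+\delta\bar z_i$. Replacing $\theta$ by $\theta'$ lowers $\theta a_i+(1-\theta)b_i$ by at most $\delta a_i$. By (13) and (15),

$$\begin{aligned}\tilde U_i(z_i^{\theta'})-\theta'a_i-(1-\theta')b_i&\le\delta a_i+\chi_{n-1}c_i+3\delta(a_i+b_i+\chi_{n-1}c_i)+\varepsilon_0\\&\le(\chi_{n-1}+4\delta+4\delta\chi_{n-1})c_i\\&=\chi_nc_i.\end{aligned}$$

As $\theta'$ ranges over $[0,(1-\delta)^n]$, the claim follows.

**The root.** The derivation of (15) also applies to $i=0$, with $n-1=h$ and $\theta=(1-\delta)^h$. Here $b_0=\Delta$ and $0\le a_0=\min F+G(\bar y)\le\Delta$. Also, $1-\theta\le h\delta=1/40$ and $\chi_h\le e^{0.1}-1<0.11$. Therefore

$$J_0-\min F=U_0-a_0\le\frac\Delta{40}+0.11\Big(2\Delta+\frac{(N+1)\varepsilon_0}{\delta}\Big)\le\frac\Delta4+97NhA\rho.$$

**The downward pass.** Rounding $z_j$ changes each of $F_i$ and $\tilde J_j$ by at most $A\rho$. Since $J_j\le\tilde J_j$,

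$$F_i(z^+)+\sum_{j\in\mathcal H_i}J_j(z_j^+)\le J_i(z_i^+)+2A\rho|\mathcal H_i|,$$

with $J_0$ on the right when $i=0$. Summing over $i$ gives $F(z^+)\le J_0+2NA\rho$. This proves the bound for $F$.

The argument used only convexity, the Lipschitz bound, identity (12) and nonnegativity of its brackets. These properties are unchanged when $(F,z)$ and $(G,y)$ are exchanged. This proves the bound for $G$. ∎

## Appendix E: Proofs of Lemmas 4 and 5

**Lemma 4.** The definition of $\mu$ gives $w_i=\sum_{k\in\mathcal D_i}(u_k+\mu_k)$. Hence $\ell_j(w)=e_j(u+\mu)-e_i(u+\mu)$ for $j\in\mathcal H_i$. Summing along the path from $0$ to $j$ in the hub tree yields

$$e_j=e_j(u)+e_j(\mu)+\sum_{k\in\mathcal N:\ j\in\mathcal D_k}\nu_k.$$

Now bound $e_j(\mu)$ using (4). ∎

**Lemma 5.** A repeated word is read within $\bar\tau$ steps, and its repeated acknowledgment is read within another $\bar\tau$ steps. Each line therefore delivers words in order, taking at most one *slot* of $2\bar\tau$ steps per word. The line $(\sigma_j,j)$ serves only the section containing $j$.

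Consider an upward pass on a section whose buses all have their words ready. Each bus sends its own $M$ words and then forwards those from below. The $n$th word on a line is either local or the $(n-M)$th word on the line below. By induction on $n$, it arrives within $n$ slots. The section thus finishes within $dM$ slots.

In a downward pass, the hub sends the words for the farthest bus first. The $n$th word crosses the $a$th line within $n+a-1$ slots, so $dM+d$ slots suffice.

Sections at the same depth of the hub tree work in parallel, and there are $h$ depths. ∎

## Appendix F: Proof of Theorem 2

The case $d=1$ is trivial. Otherwise, let $n$ be a bus of depth $d$, and let $m$ be the child of $0$ on the path to $n$.

Give every line $r_j=0$ and $x_j=3/16$. Let $\mathcal S_m=\{\mathbf iq:|q|\le1\}$, and let all other device sets be $\{0\}$. All costs and initial injections are zero. Every bus other than $n$ has voltage limits $[0,2]$. Bus $n$ has limits $[6/5,2]$ in the first instance and $[0,4/5]$ in the second.

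In the linearized model, Assumption 1(a) holds and $v_n=1+3q/8$. In the AC model, $\kappa=3/16$ and

$$V_n=\tfrac12\big(1+\sqrt{1+3q/4}\big).$$

In both models, $q=1$ is feasible for the first instance and $q=-1$ is feasible for the second. No value of $q$ is an $\varepsilon$-solution of both.

Run the algorithm on both instances. We claim that at each step $t<\bar\tau(d-1)$, a bus at distance $k$ from $n$ has the same history in both runs whenever $t<\bar\tau k$.

Use induction on $t$. The messages that such a bus reads were sent at step $t-\bar\tau$, by buses at distance at least $k-1$. They agree in the two runs by the induction hypothesis. In particular, bus $m$, at distance $d-1$, chooses the same $q$. No other bus can change its injection, so all voltage measurements agree too. This proves the claim.

At step $\bar\tau(d-1)-1$, the injection is therefore not an $\varepsilon$-solution of at least one instance. ∎

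## Appendix G: Proof of Theorem 3

**The power flow map.** We use the standard contraction argument; see [17]. For $s\in\prod_i\mathcal S_i$, define

$$\Psi_s(V)_j=1+\sum_{k\in\mathcal P_j}\xi_k\sum_{n\in\mathcal T_k}\overline{s_n/V_n}$$

on $\mathcal B=\{V:\|V-\mathbf 1\|_\infty\le1/3\}$. On this set $|V_n|\ge2/3$, so (11) gives

$$\|\Psi_s(V)-\mathbf 1\|_\infty\le\tfrac32\kappa\le\tfrac13,\qquad\|\Psi_s(V)-\Psi_s(V')\|_\infty\le\tfrac94\kappa\|V-V'\|_\infty\le\tfrac12\|V-V'\|_\infty.$$

Thus (1) has a unique solution $V(s)\in\mathcal B$, and

$$\|V-V(s)\|_\infty\le2\|V-\Psi_s(V)\|_\infty\qquad(V\in\mathcal B). \tag{16}$$

With $e_i=V_i-1$ and the currents $u_i=\overline{s_i/V_i}$, equation (1) is the complex version of (4), and hence of (5).

**The algorithm.** Put $\gamma=\varepsilon/(25h)$ and $W_i=\sum_{k\in\mathcal D_i}\bar s_k$. The buses build the hub tree. One upward pass computes the $W_j$ and delivers $W_j$ and $\xi_j$ to the hubs.

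Let $\Gamma(R)$ be the set of points of $\frac\gamma2(\mathbb Z+\mathbf i\mathbb Z)$ with modulus at most $R$. Bus $i$ has a table indexed by

$$(e_i,w_i)\in\Gamma(1/3)\times W_i\,\Gamma(3/2).$$

This table has $O(\gamma^{-4})$ entries. To compute an entry, bus $i$ chooses $s_i\in\mathcal S_i$ and one index $(e_j,w_j)$ for each $j\in\mathcal H_i$. It minimizes $C_i(s_i)$ plus the sum of the chosen entries, subject to

$$\begin{aligned}\Big|w_i-\overline{s_i/(1+e_i)}-\sum_{j\in\mathcal H_i}w_j\Big|&\le4\gamma W_i,\\|e_j-e_i-\ell_j(w)|&\le3\gamma\qquad(j\in\mathcal H_i),\\\underline v_i-3\gamma\le|1+e_i|^2&\le\bar v_i+3\gamma.\end{aligned} \tag{17}$$

The minimum is rounded up to a multiple of $\varepsilon/N$. It is $+\infty$ if there is no feasible choice. Bus $0$ has $e_0=0$, no cost, and only the middle constraints.

One upward pass sends the tables to the hubs. One downward pass selects minimizers, and each bus then applies its $s_i$. Every entry fits in a word. By Lemma 5, this takes $O(\bar\tau dh\gamma^{-4})=O(\bar\tau dh^5\varepsilon^{-4})$ steps.

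**Cost.** Let $s^\star$ be a global optimizer. Its exact interface values satisfy $|e_i^\star|\le1/3$ and $|w_i^\star|\le3W_i/2$. Truncate their real and imaginary parts toward zero to obtain table indices. The errors are at most $\gamma$ and $\gamma W_i$, respectively.

These indices, together with $s^\star$, satisfy (17):

- The first residual is at most $\gamma W_i+\frac94\gamma\bar s_i+\gamma(W_i-\bar s_i)\le4\gamma W_i$.
- The second residual is at most $2\gamma+\kappa\gamma\le3\gamma$.
- Each squared voltage magnitude changes by at most $\frac83\gamma\le3\gamma$.

Each of the $N$ roundings adds at most $\varepsilon/N$, so the value at bus $0$ is at most $C^\star+\varepsilon$. Since entries are rounded up, the cost of the selected injection $s$ is no larger.

**Voltages.** Let $(e,w)$ be the selected indices. Put $\hat V=\mathbf 1+e\in\mathcal B$ and $u_i=\overline{s_i/\hat V_i}$. Then $\Psi_s(\hat V)=\mathbf 1+e(u)$.

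For $n\in\mathcal T_k$ we have $\mathcal D_n\subset\mathcal T_k$. Every bus lies in at most $h$ of the sets $\mathcal D_n$ with $n\in\mathcal N$. Hence

$$\sum_{n\in\mathcal T_k}W_n\le h\sum_{n\in\mathcal T_k}\bar s_n.$$

Lemma 4, (11) and (17) now give

$$\|\hat V-\Psi_s(\hat V)\|_\infty\le4\gamma h\kappa+3\gamma h\le4\gamma h.$$

By (16), $\|\hat V-V(s)\|_\infty\le8\gamma h$. Both vectors lie in $\mathcal B$, so

$$\big|v_i(s)-|\hat V_i|^2\big|\le\tfrac83\cdot8\gamma h\le22\gamma h.$$

Together with the last line of (17), this bounds every violation by $22\gamma h+3\gamma\le\varepsilon$. ∎
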